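# The Cost of Steering the Stationary Two-Dimensional Burgers Equation at Small Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the stationary Burgers system with viscosity $\nu$ and a distributed control on a bounded planar Lipschitz domain, with homogeneous Dirichlet conditions. Fix any target in $L^2$ and any positive tolerance below its norm. For small $\nu$, the least $L^2$ norm of a control that has a state within this tolerance of the target lies between $c\nu^{1/3}$ and $C(\nu\log(1/\nu))^{1/3}$. For $L^p$ norms, $2\le p\le\infty$, the exponent is $2/(3p)$. Hence the optimal value of the usual tracking problem tends to zero with $\nu$ for every target. In one dimension this happens only for the zero target. On the disc, with a rigid rotation as target and $\nu$ small, no global minimizer is isolated.

## 1 Introduction

This paper concerns the optimal control problem

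$$
\min\ f(y,u):=\frac12\int_\Omega|y-z_d|^2\,dx+\frac\mu2\int_\Omega|u|^2\,dx \tag{P}
$$

over all pairs $(y,u)$ that satisfy the stationary viscous Burgers equation

$$
E_\nu(y):=-\nu\Delta y+(y\cdot\nabla)y=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\Gamma:=\partial\Omega. \tag{1}
$$

Kaland, De Los Reyes and Gauger [9] use (P) in one and two space dimensions as a model problem for the One Shot method, and they treat the two cases side by side. We ask how large a control has to be to bring the state close to $z_d$ when $\nu$ is small. In one dimension a control of order one is needed. In two dimensions every target can be approached with a control of size $\nu^{1/3}$, up to a logarithm, and no nonzero target can be approached at a cost of smaller order.

The reason is geometric. An unforced inviscid flow moves along straight lines. The tangent lines of a convex curve fill an open set, yet they all pass through an arbitrarily thin layer along the curve. A bounded force in this layer can therefore set the whole open set in motion. Viscosity limits the thickness of the layer to about $\nu^{2/3}$. To show that no other mechanism is cheaper, we prove that all solutions of (1) satisfy

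$$
\nu^{1/3}\|y\|_{L^\infty}^{5/3}\le C(\Omega)\|u\|_{L^2}. \tag{2}
$$

The one-dimensional version of (P) is studied in [14] and [4]. Control costs at small viscosity have been analysed for the instationary one-dimensional equation, see [7] and, for the linearization at a shock, [10]. For the vector equation the convection term does not drop out of the energy balance, and the Cole–Hopf transformation applies only to gradient fields. The closest predecessor of (2) that we know is due to Nalimov [11]. He used the structure of the convection term to obtain maximum modulus estimates for the instationary system that are nonlinear in the force. We are not aware of an earlier estimate for (1) with the optimal power of $\nu$, or of a previous observation that the two-dimensional control cost vanishes.

The proof of (2) combines two known ideas. One is the nonlinear adjoint method of Evans [5]. The other is an interaction identity of div–curl type, used in kinetic theory [1], for conservation laws [8], and in one-dimensional interaction Morawetz estimates [3], [12]. We apply this identity to the two momentum fluxes of an adjoint density.

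Section 2 contains the setting and the main result. The maximum norm estimate is proved in section 3, and the states with small controls are constructed in section 4. In section 5 we draw the consequences for (P).

**Notation.** We write $\|\cdot\|_p$ for the $L^p$ norm, $e_1=(1,0)$, and $a\wedge b=a_1b_2-a_2b_1$. The indicator function of a set $U$ is $1_U$. Generic positive constants $c$ and $C$ never depend on $\nu$.

## 2 Problem statement

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $z_d\in L^2(\Omega)^2$ and $\nu,\mu>0$.

**Definition 1.** A pair $(y,u)\in H_0^1(\Omega)^2\times L^2(\Omega)^2$ is *feasible* if (1) holds in the sense of distributions.

As in [9], we optimize over pairs, so uniqueness of the state for a given control is not needed.

**Lemma 1.** *If $(y,u)$ is feasible, then $y$ is continuous on $\overline\Omega$, vanishes on $\Gamma$ and belongs to $H^2_{\rm loc}(\Omega)^2$.*

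*Proof.* The embedding $H_0^1\subset L^6$ gives $\Delta y\in L^{3/2}$. Continuity up to the boundary follows from [6, Theorems 8.15 and 8.29]. Then $\Delta y\in L^2$, and interior regularity applies. $\square$

For $2\le p\le\infty$ we define the cost of reaching $z_d$ with tolerance $\varepsilon$ by

$$
\mathcal C_p(\nu):=\inf\{\|u\|_p:\ (y,u)\text{ feasible},\ \|y-z_d\|_2\le\varepsilon\}.
$$

**Theorem 1.** *Let $2\le p\le\infty$ and $0<\varepsilon<\|z_d\|_2$. There are $c,C,\nu_0>0$, depending on $\Omega$, $z_d$, $\varepsilon$ and $p$, such that*

$$
c\,\nu^{\frac2{3p}}\le\mathcal C_p(\nu)\le C\Big(\nu\log\frac1\nu\Big)^{\frac2{3p}}\qquad\text{for }0<\nu<\nu_0 .
$$

The two inequalities follow from Theorems 2 and 3 below.

## 3 The maximum norm estimate

**Theorem 2.** *Let $2\le p\le\infty$ and $\beta=2/(3p)$. For all $\nu>0$ and all feasible pairs,*

$$
\nu^\beta\|y\|_\infty^{2-\beta}\le C(\Omega,p)\|u\|_p. \tag{3}
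$$

For $p=\infty$ the estimate also follows from the maximum principle, applied to $y_i^2/2-\|u\|_\infty|x_i|$ on $\{y_i>0\}$ after translating $\Omega$ into $\{x_i>0\}$, and by reflection on $\{y_i<0\}$. The substance of the theorem is the case $p<\infty$. In this section constants depend only on $\Omega$ and $p$.

### 3.1 Scaling

Let $M=\|y\|_\infty>0$ and $R=M/\nu$. If $R\le1$, the components of $y$ solve linear equations with drift $y/\nu$ bounded by one. Then [6, Theorem 8.16] gives $\nu M\le C\|u\|_2$. This implies (3), because $\nu^\beta M^{2-\beta}=\nu MR^{1-\beta}$.

Now let $R>1$. We replace $y$ and $u$ by $y(x/R)/M$ and $\nu u(x/R)/M^3$. After a rigid motion we have, on a copy $\Omega_R$ of $R\Omega$,

$$
Ly=u,\qquad L:=-\Delta+y\cdot\nabla,\qquad |y|\le1,\qquad y(0)=e_1 .
$$

In these variables (3) becomes

$$
R^{1-\frac4{3p}}\|u\|_p\ge c. \tag{4}
$$

We may thus assume $\|u\|_p\le1$. We extend $y$ and $u$ by zero. Then $u$ is bounded in $L^2$ on every unit disc.

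The domains $\Omega_R$ satisfy an exterior cone condition uniformly in $R>1$. By the oscillation estimates [6, Theorems 8.22 and 8.27], $y$ has a modulus of continuity that depends only on $\Omega$.

We tile the plane by closed squares $Q$ of side $r$, parallel to the axes, with one square $Q_0$ centred at the origin. Let $\kappa Q$ be the concentric square of side $\kappa r$. We fix $r=r(\Omega)$ so small that $y$ oscillates by at most $1/8$ on each $3Q$.

### 3.2 The adjoint density

Set

$$
U=\{y_1>\tfrac14\},\qquad T=\{\tfrac14<y_1<\tfrac12\},\qquad q=1_{\{y_1<3/4\}},\qquad g=r^{-2}1_{Q_0}.
$$

The operator $L+q:H_0^1(\Omega_R)\to H^{-1}(\Omega_R)$ is invertible and obeys the weak maximum principle [6, Theorems 8.1 and 8.3]. By duality there is a unique $\rho\in H_0^1(\Omega_R)$ with

$$
\int\nabla h\cdot\nabla\rho+\rho\,y\cdot\nabla h+q\rho h\,dx=\int gh\,dx\qquad\text{for all }h\in H_0^1(\Omega_R), \tag{5}
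$$

and $\rho\ge0$. In other words,

$$
\operatorname{div}(\rho y+\nabla\rho)=q\rho-g\quad\text{in }\Omega_R. \tag{6}
$$

We extend $\rho$ by zero. It describes particles that start in $Q_0$, diffuse, drift upstream, and are absorbed where $y_1$ is small.

**Lemma 2.** *We have $\rho\in H^2_{\rm loc}(\Omega_R)$ and, for almost every $s\in\mathbb R$,*

$$
\int q\rho\,dx\le1,\qquad \int_{\{x_1=s\}}\rho\,dx_2\le4, \tag{7a}
$$

$$
\rho\le C\ \text{ on }U,\qquad \int_T\rho\,(1+|\nabla y|^2)\,dx\le C, \tag{7b}
$$

$$
\int_{U\cap\{x_1=s\}}\rho+|\nabla\rho|+\rho|\nabla y|\,dx_2\le C. \tag{7c}
$$

*Proof.* For nonnegative $h\in H^1(\Omega_R)$, relation (5) holds with "$\le$". Indeed, let $h_0\in H_0^1$ solve $(L+q)h_0=(L+q)h$. The left side of (5) equals $\int gh_0$, and $h_0\le h$ by the maximum principle.

The choice $h=1$ gives the first part of (7a). Next take $h=\min\{1,e^{(x_1-s)/4}\}$. For $x_1<s$,

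$$
(L+q)h=\Big(\frac{y_1}4-\frac1{16}+q\Big)h\ge0 .
$$

For $x_1>s$ we have $(L+q)h=q\ge0$. On the line $x_1=s$, the distribution $-\Delta h$ has density $1/4$. This gives the second part of (7a).

Put $m_Q=\int_{3Q}(\rho+g)\,dx$. If $Q$ meets $U$, then $y_1>1/8$ on $3Q$, so $3Q\subset\Omega_R$. Interior regularity gives $\|y\|_{H^2(2Q)}\le C$. The local boundedness estimate [6, Theorem 8.17], in its standard form with the $L^1$ norm on the right, applies to (6) and gives $\sup_{2Q}\rho\le Cm_Q$. We now use Caccioppoli's inequality and then interior regularity for

$$
\Delta\rho=-y\cdot\nabla\rho-\rho\operatorname{div}y+q\rho-g.
$$

The result is

$$
\|y\|_{H^2(Q)}\le C,\qquad \|\rho\|_{L^\infty(Q)}+\|\rho\|_{H^2(Q)}\le Cm_Q\qquad\text{if }Q\cap U\ne\emptyset . \tag{8}
$$

The same argument on arbitrary interior squares shows $\rho\in H^2_{\rm loc}$.

By (7a), the sum of $m_Q$ over any vertical column of squares is at most $C$. Together with (8), this proves $\rho\le C$ on $U$. By the trace inequality on vertical segments it also proves (7c).

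Finally, if $Q$ meets $T$, then $q=1$ on $3Q$. The sum of $m_Q$ over all such squares is therefore at most $9\int(q\rho+g)\le18$. With (8) this proves the second part of (7b). $\square$

### 3.3 The interaction estimate

The next lemma is a form of the known interaction identity mentioned in the introduction.

**Lemma 3.** *Let $A,B\in H^1(\mathbb R^2)^2$ have compact support, and put $[A]=\operatorname{ess\,sup}_s\int|A_1(s,x_2)|\,dx_2$. Then*

$$
\Big|\int A\wedge B\,dx\Big|\le[A]\,\|\operatorname{div}B\|_1+[B]\,\|\operatorname{div}A\|_1 .
$$

*Proof.* Let $\Psi$ and $\Theta$ be the primitives of $A_1$ and $\operatorname{div}A$ in $x_2$, starting from $-\infty$. Then $A_1=\partial_2\Psi$ and $A_2=\Theta-\partial_1\Psi$. Hence

$$
\int A\wedge B=\int\nabla\Psi\cdot B-\int\Theta B_1=-\int\Psi\operatorname{div}B-\int\Theta B_1 .
$$

Now use $|\Psi|\le[A]$ and $|\Theta(x)|\le\int|\operatorname{div}A(x_1,\xi)|\,d\xi$. $\square$

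Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Define

$$
\varphi=\chi(y_1)\,y,\qquad I=\int_U\rho|u|\,dx,\qquad \Lambda=1+I .
$$

The field $\varphi$ lies in $H^2$ and has compact support in $\Omega_R$. Both $\varphi$ and $\nabla\varphi$ vanish outside $U$. These facts and Lemma 2 justify the integrations by parts below.

**Lemma 4.** $\|\nabla(\rho\varphi)\|_2^2\le C\Lambda$.

*Proof.* Put $F=L\varphi$, $k=|\varphi|^2$ and $X^2=\int k|\nabla\rho|^2$. The chain rule gives

$$
|F|\le C|u|1_U+C|\nabla y|^21_T .
$$

Hence $\int\rho|F|\le C\Lambda$ by (7b). Moreover,

$$
Lk=2\varphi\cdot F-2|\nabla\varphi|^2. \tag{9}
$$

Testing (5) with $k$ yields $2\int\rho|\nabla\varphi|^2\le2\int\rho|F|+1$. Since $\rho\le C$ on $U$, we obtain

$$
\int\rho^2|\nabla\varphi|^2\le C\Lambda,\qquad \int\rho\,|\nabla\rho|\,|\varphi|\,|\nabla\varphi|\le CX\Lambda^{1/2}. \tag{10}
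$$

It remains to show $X^2\le C\Lambda$.

We multiply (9) by $\rho^2$ and integrate. By (10),

$$
\Big|\int\rho^2y\cdot\nabla k\Big|=2\Big|\int-\rho\nabla\rho\cdot\nabla k+\rho^2\varphi\cdot F-\rho^2|\nabla\varphi|^2\Big|\le C(\Lambda+X\Lambda^{1/2}). \tag{11}
$$

Next we introduce the momentum fluxes

$$
J^i=\varphi_i(\rho y+\nabla\rho)-\rho\nabla\varphi_i,\qquad i=1,2 .
$$

They belong to $H^1$ and have compact support. By (6),

$$
\operatorname{div}J^i=\varphi_i(q\rho-g)+\rho F_i .
$$

Thus $\|\operatorname{div}J^i\|_1\le C\Lambda$, while $[J^i]\le C$ by (7c). Lemma 3 gives $|\int J^1\wedge J^2|\le C\Lambda$.

To evaluate this determinant, set

$$
\omega=\varphi_1\nabla\varphi_2-\varphi_2\nabla\varphi_1=\chi(y_1)^2(y_1\nabla y_2-y_2\nabla y_1).
$$

Direct expansion shows

$$
J^1\wedge J^2=-\rho^2\,y\wedge\omega-\rho\,\nabla\rho\wedge\omega+\rho^2\,\nabla\varphi_1\wedge\nabla\varphi_2
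$$

and

$$
y\wedge\omega=\chi(y_1)^2\Big(|y|^2\operatorname{div}y-\tfrac12y\cdot\nabla|y|^2\Big)
=k\operatorname{div}y-\tfrac12y\cdot\nabla k+\tfrac12|y|^2\,y\cdot\nabla\big(\chi(y_1)^2\big).
$$

The last two terms of $J^1\wedge J^2$ are controlled by (10). The last term of $y\wedge\omega$ is bounded by $C|\nabla y|1_T$, so its integral against $\rho^2$ is controlled by (7b). Using also (11), we find

$$
\Big|\int\rho^2k\operatorname{div}y\Big|\le C(\Lambda+X\Lambda^{1/2}). \tag{12}
$$

Finally we test (5) with $2\rho k$ and integrate the term $k\,y\cdot\nabla(\rho^2)$ by parts:

$$
2X^2+2\int q\rho^2k=\int\rho^2k\operatorname{div}y-\int\rho^2y\cdot\nabla k-2\int\rho\nabla\rho\cdot\nabla k+2\int g\rho k .
$$

By (7b) and (10)–(12), the right side is at most $C(\Lambda+X\Lambda^{1/2})$. Young's inequality gives $X^2\le C\Lambda$. $\square$

### 3.4 Proof of Theorem 2

We first bound $I$ from below. The function $h=(y_1-3/4)_+^2$ lies in $H^2$, has compact support in $\Omega_R$, and satisfies

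$$
qh=0,\qquad Lh\le\tfrac12|u|1_U,\qquad h\ge\tfrac1{64}\ \text{ on }Q_0 .
$$

So (5) gives $I\ge1/32$.

For the upper bound let $\psi=\rho\varphi$. On almost every vertical line we have $\|\psi(s,\cdot)\|_1\le4$, and hence

$$
\|\psi(s,\cdot)\|_\infty^{3/2}\le\frac32\int|\psi|^{1/2}|\partial_2\psi|\,dx_2\le3\|\partial_2\psi(s,\cdot)\|_2 .
$$

For the conjugate exponent $p'\in[1,2]$ this implies

$$
\int|\psi(s,x_2)|^{p'}dx_2\le C\|\partial_2\psi(s,\cdot)\|_2^{2(p'-1)/3}.
$$

The variable $s$ ranges over an interval of length at most $CR$. Hölder's inequality and Lemma 4 therefore give

$$
\|\psi\|_{p'}\le CR^{1-\frac4{3p}}\Lambda^{\frac1{3p}} .
$$

On $U\setminus T$ we have $\rho\le2|\psi|$, and $\int_T\rho^{p'}\le C$ by (7b). Consequently

$$
I\le C\|u\|_p\,R^{1-\frac4{3p}}(1+I)^{\frac1{3p}} .
$$

Since $I\ge1/32$ and $1/(3p)<1$, this proves (4). $\square$

## 4 Construction of states with small controls

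Throughout this section $\nu$ is small and

$$
N=\log(1/\nu),\qquad w=(\nu N)^{2/3}.
$$

In particular $w^2\le\nu\le w^{3/2}$. We fix a smooth $\vartheta:\mathbb R\to[0,1]$ with $\vartheta=0$ on $(-\infty,1/2]$ and $\vartheta=1$ on $[1,\infty)$.

**Theorem 3.** *Let $z_d\in L^2(\Omega)^2$ and $\varepsilon>0$. There is a constant $C$ such that, for all sufficiently small $\nu$, some $y^\nu\in C_c^\infty(\Omega)^2$ satisfies*

$$
\|y^\nu-z_d\|_2\le\varepsilon,\qquad \|E_\nu(y^\nu)\|_p\le Cw^{1/p}\quad\text{for }1\le p\le\infty .
$$

We start a flow along a parabola and stop it by a shock against a much shorter opposite flow. Copies of this configuration then fill the domain.

### 4.1 Starting a flow

In coordinates $(t,x_2)$ put $n=t^2/2-x_2$. Let $P$ be a compact interval, and let $A$ be a smooth function supported in its interior. The *fan* with amplitude $A$ is

$$
Y=A(\tau)\,(1,\tau),\quad \tau=t-\sqrt{2n},\quad\text{for }n>0,\qquad Y=0\quad\text{for }n\le0. \tag{13}
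$$

The level sets of $\tau$ are the half-lines $x_2=\tau t-\tau^2/2$, $t>\tau$, which are tangent to the parabola $n=0$. On each of them $Y$ is constant and parallel to the line. Hence $(Y\cdot\nabla)Y=0$ for $n\ne0$.

**Lemma 5.** *There are smooth, uniformly bounded fields $y^\nu$ that equal $Y$ outside an $O(\sqrt w)$-neighbourhood of the arc $\{n=0,\ t\in P\}$ and satisfy, on each bounded set,*

$$
|E_\nu(y^\nu)|\le C\min\{1,(w/|n|)^{3/2}\}.
$$

*Proof.* Put $b(\xi)=1-\vartheta(|\xi|)$. Define profiles $S$ and $W$ by

$$
S'(\xi)=c_N\,b(\xi)e^{-4N\xi^2},\qquad W(\xi)=-8N\xi\,b(\xi/2),
$$

where $S=0$ for $\xi\le-1$ and $c_N$ is chosen so that $S=1$ for $\xi\ge1$. Then $c_N\le C\sqrt N$, and $|W^{(j)}|\le CN$ for $j\le2$. Since $b'$ is supported in $|\xi|\ge1/2$,

$$
|WS'-S''|=c_N|b'|e^{-4N\xi^2}\le C\sqrt N\,\nu. \tag{14}
$$

Let $\sigma(n)=\vartheta(n/w)\sqrt{2n_+}$ and $\xi=n/w+2$. Choose a smooth $\zeta$ supported in $P$ with $\zeta=1$ on the support of $A$. We set

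$$
y^\nu=(a,\ ta-V),\qquad a=A(t-\sigma)S(\xi),\qquad V=A(t-\sigma)\,\sigma+\frac\nu w(1+t^2)\zeta(t)W(\xi).
$$

This field is smooth. It equals $Y$ for $n\ge w$ and for $n\le-4w$. In between, both fields vanish unless $\operatorname{dist}(t,P)\le\sqrt{2w}$.

For $n\ge w$ the residual is $-\nu\Delta Y=O(\nu n^{-3/2})$ on bounded sets, as required. It remains to show that the residual is bounded for $-4w\le n\le w$.

In the variables $(t,n)$, the operator $\mathcal L=y^\nu\cdot\nabla-\nu\Delta$ reads

$$
\mathcal L=a\partial_t+V\partial_n-\nu\big((1+t^2)\partial_n^2+2t\partial_t\partial_n+\partial_t^2+\partial_n\big),
$$

and

$$
E_\nu(y^\nu)=\big(\mathcal La,\ \ t\mathcal La+a^2-2\nu(a_t+ta_n)-\mathcal LV\big).
$$

In the layer we have $|\sigma^{(j)}|\le Cw^{1/2-j}$. Since $\nu N/w=w^{1/2}$, it follows that

$$
|\partial_t^i\partial_n^jV|\le Cw^{1/2-j},\qquad i+j\le2. \tag{15}
$$

Therefore $\mathcal LV=O(1+\nu w^{-3/2})=O(1)$. The function $a$ and its $t$-derivatives are bounded.

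For $0\le n\le w$ we have $a=A(t-\sigma)$. Its derivatives with $j\ge1$ also obey (15). So $\mathcal La$ and $\nu a_n$ are bounded there.

For $-4w\le n\le0$ we have $a=A(t)S(\xi)$, and $\nu|a_n|+\nu|a_{tn}|\le C\nu\sqrt N/w\le C$. The two large terms of $\mathcal La$ cancel by (14):

$$
\mathcal La=\frac\nu{w^2}(1+t^2)A(t)\,(WS'-S'')+O(1)=O(1).\qquad\square
$$

**Remark 1.** The term containing $W$ is a weak transversal flow that converges on the edge of the fan. It balances the diffusion across the jump in the tangential velocity. Without it the residual in the layer would be at least of order $\nu/w^2$, which is unbounded.

### 4.2 Stopping a flow

**Lemma 6.** *Let $Y^-$ and $Y^+$ be smooth fields with bounded support on a closed strip $|x_1|\le\delta$, with $(Y^\pm\cdot\nabla)Y^\pm=0$. Assume that*

$$
Y_1^-(0,x_2)=-Y_1^+(0,x_2)=:\alpha(x_2)\ge0,\qquad |Y^\pm(0,x_2)|\le C\alpha(x_2).
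$$

*Then there is a smooth pointwise convex combination $y^\nu$ of $Y^-$ and $Y^+$ that equals $Y^\pm$ for $\pm x_1\ge w$ and satisfies $|E_\nu(y^\nu)|\le C$.*

*Proof.* Put $D=(Y^--Y^+)/2$ and $y^\nu=(Y^-+Y^+)/2-\theta D$, where

$$
\theta=\theta^0+\vartheta(|x_1|/w)(\operatorname{sgn}x_1-\theta^0),\qquad \theta^0=\tanh\frac{\alpha(x_2)x_1}{2\nu}.
$$

Only the region $|x_1|\le w$ needs attention. There $|D|\le C(\alpha+|x_1|)$ and $y_1^\nu=-\alpha\theta+O(|x_1|)$. Also,

$$
E_\nu(y^\nu)=-D\,(y^\nu\cdot\nabla\theta-\nu\Delta\theta)+2\nu(\nabla\theta\cdot\nabla)D+O(1).
$$

With $\kappa=e^{-\alpha|x_1|/\nu}$ and $w^2\le\nu$, differentiation gives

$$
|\partial_1^j\theta|\le C\Big(\frac\alpha\nu+\frac1w\Big)^j\kappa\quad(j=1,2),\qquad
|\partial_2\theta|\le C\frac{|x_1|}\nu\kappa,\qquad |\partial_2^2\theta|\le\frac C\nu .
$$

Hence $\nu|\nabla\theta|$, $\nu|\partial_2^2\theta|$, $|x_1\partial_1\theta|$ and $|D||\partial_2\theta|$ are all bounded. This leaves

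$$
E_\nu(y^\nu)=D\,(\alpha\theta\,\partial_1\theta+\nu\partial_1^2\theta)+O(1).
$$

The bracket vanishes for $|x_1|\le w/2$, where $\theta=\theta^0$. For $w/2\le|x_1|\le w$, put $\lambda=\alpha w/\nu$. The first term is then at most

$$
C\Big(\frac{\lambda\nu}w+w\Big)\frac\nu{w^2}(1+\lambda)^2e^{-\lambda/2}\le C\Big(\frac{\nu^2}{w^3}+\frac\nu w\Big)\le C.\qquad\square
$$

### 4.3 Filling the domain

**Definition 2.** Let $Z$ be a field that vanishes outside a compact set $K$. We call $Z$ *realizable on $K$* if there are uniformly bounded fields $y^\nu\in C_c^\infty(\mathbb R^2)^2$ such that, as $\nu\to0$:

- $y^\nu\to Z$ almost everywhere;
- the supports of $y^\nu$ eventually lie in any given neighbourhood of $K$;
- $\|E_\nu(y^\nu)\|_\infty\le C$ and $\|E_\nu(y^\nu)\|_1\le Cw$.

This property is preserved by rigid motions, and by finite sums over disjoint compact sets. It is also preserved by $Z\mapsto\lambda Z(\cdot/s)$ with $\lambda,s>0$, because

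$$
E_\nu\big(\lambda y(\cdot/s)\big)=\frac{\lambda^2}s\,E_{\nu/(\lambda s)}(y)(\cdot/s).
$$

**Lemma 7.** *For $0<\eta<1/10$ there are a compact set $K$ of positive area and a field $Z$, realizable on $K$, with*

$$
\int_K|Z-e_1|^2\,dx\le80\,\eta\,|K| .
$$

*Proof.* Let $d=\eta^3$. Choose $\alpha\in C_c^\infty((-d,d))$ with $0\le\alpha\le1$ and $\alpha=1$ for $|x_2|\le(1-\eta)d$. For $\ell\in\{1,\eta\}$ put

$$
P_\ell=\{\tau<\ell:\ |\ell\tau-\tau^2/2|\le d\}\subset[-2d/\ell,\,2d/\ell].
$$

Let $A_\ell(\tau)=\alpha(\ell\tau-\tau^2/2)$ on $P_\ell$, and $A_\ell=0$ elsewhere. Let $Y^{(\ell)}$ be the fan (13) with amplitude $A_\ell$. It is smooth for $|t-\ell|\le\eta/2$, and it equals $\alpha(x_2)(1,\tau)$ on the line $t=\ell$. Define

$$
Y^-(x)=Y^{(1)}(1+x_1,x_2),\qquad Y^+(x)=\operatorname{diag}(-1,1)\,Y^{(\eta)}(\eta-x_1,x_2),
$$

and set $Z=Y^\pm$ for $\pm x_1>0$.

Let $K^-$ and $K^+$ be the sets that correspond, under these two changes of variables, to

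$$
\{(t,\ \tau t-\tau^2/2):\ \tau\in P_\ell,\ \tau\le t\le\ell\},
$$

and let $K=K^-\cup K^+$. We apply Lemma 5 to the two fans and Lemma 6 along $x_1=0$. For small $\nu$ the three modifications take place in disjoint regions. The resulting field is smooth and has compact support. Its residual is bounded and has $L^1$ norm $O(w)$. Thus $Z$ is realizable on $K$.

The area element of a fan is $(t-\tau)\,dt\,d\tau$, and $dx_2=(\ell-\tau)\,d\tau$ on $t=\ell$. So the segments that end in a measurable set $G\subset[-d,d]$ cover the area

$$
\frac12\int_G(\ell-\tau)\,dx_2\in\big[\ell|G|/4,\ \ell|G|\big].
$$

It follows that $|K^-|\ge d/2$ and $|K^+|\le2\eta d$. The part of $K^-$ where $A_1\ne1$ has area at most $2\eta d$. On the rest of $K^-$ we have $|Z-e_1|=|\tau|\le2d$. Since $|Z-e_1|\le3$ everywhere,

$$
\int_K|Z-e_1|^2\,dx\le36\eta d+4d^2|K|\le80\eta|K|.\qquad\square
$$

*Proof of Theorem 3.* Choose finitely many disjoint open squares $O_j\subset\Omega$ and vectors $z_j\ne0$ such that $z=\sum_jz_j1_{O_j}$ satisfies $\|z-z_d\|_2<\varepsilon/3$.

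For each $j$, rotate the configuration of Lemma 7 so that $e_1$ points along $z_j$, and multiply the field by $|z_j|$. Finitely many disjoint translated and dilated copies of the rotated set $K$ fit into $O_j$ and cover all but a fraction $\eta$ of it. Indeed, such copies cover a fixed fraction of any bounded open set, and one can repeat this in the open remainder.

The sum $\tilde Z$ of the corresponding fields is realizable on a compact subset of $\Omega$, and

$$
\|\tilde Z-z\|_2^2\le81\eta\|z\|_2^2 .
$$

Fix $\eta$ so small that $\|\tilde Z-z\|_2<\varepsilon/3$. The fields $y^\nu$ of Definition 2 converge to $\tilde Z$ in $L^2$ by dominated convergence. The bound on $\|E_\nu(y^\nu)\|_p$ follows by interpolation between $p=1$ and $p=\infty$. $\square$

*Proof of Theorem 1.* The upper bound is Theorem 3. If $\|y-z_d\|_2\le\varepsilon$, then $\|y\|_\infty\ge(\|z_d\|_2-\varepsilon)|\Omega|^{-1/2}$, and Theorem 2 gives the lower bound. $\square$

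## 5 Consequences for the optimal control problem

### 5.1 The two-dimensional problem

**Lemma 8.** *Equation (1) has a solution for every $u\in L^2(\Omega)^2$, and (P) has a global minimizer.*

*Proof.* Testing (1) with $y$ gives

$$
\nu\|\nabla y\|_2^2\le\big(\|u\|_2+\|y\|_\infty\|\nabla y\|_2\big)\|y\|_2 .
$$

With (2), this bounds $y$ in $H_0^1$ in terms of $\|u\|_2$, uniformly for all viscosities at least $\nu$.

The map $\mathcal Ty=(-\nu\Delta)^{-1}(u-(y\cdot\nabla)y)$ is continuous and compact on $H_0^1$, since $L^{3/2}$ embeds compactly in $H^{-1}$. A solution of $y=\lambda\mathcal Ty$ with $0<\lambda\le1$ solves (1) with viscosity $\nu/\lambda$. Schaefer's theorem therefore yields a fixed point.

By the same bound, a minimizing sequence for (P) is bounded in $H_0^1\times L^2$. Its weak limit points are feasible because $H_0^1\subset L^4$ is compact. They are optimal because $f$ is weakly lower semicontinuous. $\square$

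**Theorem 4.** *Let $z_d\in L^2(\Omega)^2$, let $\mu=\mu(\nu)>0$, and let $(y_\nu,u_\nu)$ be global minimizers of (P). As $\nu\to0$ the following hold.*

1. *If $\mu\,(\nu\log(1/\nu))^{2/3}\to0$, then $f(y_\nu,u_\nu)\to0$. In particular, for fixed $\mu$ we have $y_\nu\to z_d$ and $u_\nu\to0$ in $L^2$.*
2. *If $\mu\,\nu^{2/3}\to\infty$, then $y_\nu\to0$ uniformly and $f(y_\nu,u_\nu)\to\frac12\|z_d\|_2^2$.*

*Proof.* In the first case, Theorem 3 gives $\limsup f(y_\nu,u_\nu)\le\varepsilon^2/2$ for every $\varepsilon>0$.

In the second case, comparison with the feasible pair $(0,0)$ gives $f(y_\nu,u_\nu)\le\frac12\|z_d\|_2^2$. By (2),

$$
\|y_\nu\|_\infty^{10/3}\le\frac{C\|z_d\|_2^2}{\mu\nu^{2/3}}\to0 .
$$

The tracking term alone then tends to $\frac12\|z_d\|_2^2$. $\square$

**Remark 2.** Let $\mu$ be fixed. Suppose $z_d$ is smooth on a disc $O\subset\Omega$ and $(z_d\cdot\nabla)z_d\not\equiv0$ there. Then $\|\nabla y_\nu\|_{L^2(O)}\to\infty$. Otherwise a subsequence would converge weakly in $H^1(O)$ and strongly in $L^2(O)$, and (1) would give $(z_d\cdot\nabla)z_d=0$ on $O$. So large gradients of the optimal states are not confined to boundary layers, which is relevant for mesh adaptation.

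### 5.2 The one-dimensional problem

**Lemma 9.** *Let $y\in H_0^1(0,1)$ and $u\in L^2(0,1)$ satisfy $-\nu y''+yy'=u$. Then $\|y\|_\infty^2\le2\|u\|_1$. For fixed $\mu$ and $z_d\ne0$, the optimal value of (P) on $(0,1)$ therefore has a positive lower bound independent of $\nu$.*

*Proof.* Let $M=\|y\|_\infty>0$. The function $H=y^2/2-\nu y'$ satisfies $H'=u$ and equals $M^2/2$ at a maximum point of $|y|$. Consider the component of $\{y\ne0\}$ that contains this point. At one of its end points we have $y=0$ and $y'\ge0$, so $H\le0$ there. Hence $M^2/2\le\|u\|_1$. It follows that

$$
f(y,u)\ge\frac12(\|z_d\|_2-M)_+^2+\frac\mu8M^4,
$$

and the right side has a positive minimum over $M\ge0$. $\square$

### 5.3 Symmetry breaking

Christof and Hafemeyer [2] show by an abstract argument that many nonlinear tracking problems have several minimizers for some data. Pighin [13] proves nonuniqueness for semilinear problems. Theorem 4 yields a continuum of minimizers of (P) for an explicit target.

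**Theorem 5.** *Let $\Omega$ be the unit disc, $z_d(x)=(-x_2,x_1)$, and $\mu>0$ fixed. For all sufficiently small $\nu$, no globally optimal state commutes with all rotations, and no global minimizer is isolated in the set of global minimizers in $H_0^1\times L^2$.*

*Proof.* In polar coordinates, a state that commutes with all rotations has the form $y=v(r)e_r+s(r)e_\theta$. The radial component of (1) reads

$$
\Big(\frac{v^2}2\Big)'-\frac{s^2}r-\nu\Big(v''+\frac{v'}r-\frac v{r^2}\Big)=u\cdot e_r .
$$

Suppose such states were optimal along a sequence $\nu\to0$. By Theorem 4, $v\to0$, $s\to r$ and $u\cdot e_r\to0$ in $L^2_{\rm loc}(0,1)$. Passing to the limit in distributions gives $-r=0$, a contradiction.

Problem (P) is invariant under $(y,u)\mapsto(\mathcal R\,y\circ\mathcal R^{-1},\ \mathcal R\,u\circ\mathcal R^{-1})$ for $\mathcal R\in SO(2)$. For small $\nu$, the stabilizer of a minimizer is a proper closed subgroup of $SO(2)$ and hence finite. Small rotations therefore produce distinct minimizers arbitrarily close to the given one. $\square$

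The convergence analysis in [9, Section 4] assumes a second order sufficient condition. Such a condition implies strict local optimality, so in this example it holds at no global minimizer once $\nu$ is small.

## 6 Conclusions

For the stationary Burgers system on a planar Lipschitz domain, approaching a nonzero target to a fixed tolerance costs $\nu^{2/(3p)}$ in $L^p$, $2\le p\le\infty$, up to a logarithm. The power is the same for all targets and domains. For (P), the change from exact tracking to no tracking takes place at $\mu\approx\nu^{-2/3}$, again up to a logarithm. The one-dimensional problem shows no such effect.

We have not decided whether the logarithm in Theorem 1 is necessary, nor determined how the constants depend on the tolerance. We also make no claim that the constructed states are dynamically stable or that the One Shot iteration finds them.
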